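# Data-Free Likelihood-Informed Dimension Reduction with Multimodal Priors: Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Zahm bound the expected Kullback–Leibler error of the data-free informed subspace by $\frac\kappa2\sum_{i>r}\lambda_i$. Here the $\lambda_i$ are the eigenvalues of the prior-averaged Fisher information, and $\kappa$ is a logarithmic Sobolev constant that must hold on every affine subspace. We weaken this hypothesis and strengthen the conclusion. The new subspace consists of the $r$ leading eigenvectors and the $O(r)$ coordinates on which they have the largest leverage. For a class of non-log-concave priors that includes independent Gaussian-mixture components and strongly mixing Markov random fields, its error is at most $\frac12\sum_{i>r}\log(1+C\lambda_i)$, with constants independent of the dimension. The original constant $\kappa$ can be exponentially large in the dimension for these priors. The general theorem contains the original bound and its later sharp Gaussian version. We also prove that the additional rank is necessary, and we characterize the smooth i.i.d. priors that admit such a bound.

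## 1 Introduction

In a Bayesian inverse problem, data $y$ with likelihood $\mathcal L^y(x)$ update a prior density $\pi_{\rm pr}$ on $\mathbb R^d$ to the posterior $\pi^y_{\rm pos}\propto\mathcal L^y\pi_{\rm pr}$. When $d$ is large, it is useful to replace the likelihood by a function of a few linear features of $x$. Zahm et al. [28] certified this approximation for a given data set. Cui and Zahm [10] then showed that the features can be chosen before the data are observed. They use the matrix

$$H=\int\mathcal I(x)\,\pi_{\rm pr}(x)\,dx,\qquad \mathcal I(x)=\int\nabla\log\mathcal L^y(x)\,\nabla\log\mathcal L^y(x)^\top\mathcal L^y(x)\,dy,$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and the projector $P_r$ onto its $r$ leading eigenvectors. Their main result bounds the expected Kullback–Leibler (KL) error of the reduced posterior by

$$\mathcal E(P_r)\le\frac\kappa2\sum_{i>r}\lambda_i. \tag{1}$$

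It assumes that the prior, conditioned on any linear projection, satisfies a logarithmic Sobolev inequality (LSI) with constant $\kappa$.

For the standard Gaussian prior, Li, Cui, Li, Marzouk and Zahm [21] improved (1) to

$$\mathcal E(P_r)\le\frac12\sum_{i>r}\log(1+\lambda_i), \tag{2}$$

which is an equality for linear Gaussian models. Work on other priors has used weaker divergences [8, 22], selected coordinates only [13], or passed to nonlinear features by normalizing the prior [9]. Parente et al. [26] showed that conditioning on a projection can make Poincaré constants arbitrarily large.

The hypothesis of (1) behaves badly under products. If each of $d$ independent components is a Gaussian with a bounded perturbation, the criterion of [28] gives $\kappa=e^{O(d)}$. We prove that this growth really occurs, already when each component is a mixture of two Gaussians. Thus (1) can be vacuous in high dimension for simple multimodal priors.

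Our main result removes this dependence on $d$. For the priors of Section 4, we construct from $H$ a projector $\widehat P_r$ such that

$$\operatorname{rank}\widehat P_r\le Kr,\qquad\mathcal E(\widehat P_r)\le\frac12\sum_{i>r}\log(1+C\lambda_i), \tag{3}$$

where $K$ and $C$ do not depend on $d$, on $r$, or on the likelihood.

The paper proceeds as follows. Section 2 fixes the notation. Section 3 defines $\widehat P_r$ and bounds its error under a hypothesis weaker than that of [10]. Both (1) and (2) are special cases of this bound. Its logarithmic part uses Efroimovich's inequality [12]; see [2] for a modern account and for bounds in terms of $\operatorname{trace}H$ under log-concave priors.

Section 4 contains the main technical result. For priors with local interactions, the weaker hypothesis follows from LSIs on *coordinate* subspaces alone. The proof gives a dimension-free LSI for a non-convex spin system under an arbitrary number of linear constraints. The closest results we know concern the conservation of the total spin [15, 19, 23].

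Section 5 addresses sharpness. If no coordinates are added, the best constant in (1) is $e^{O(r)}$, and it can be $e^{\Omega(r)}$. Among i.i.d. priors whose log-density has a bounded second derivative, we determine exactly those for which (3) holds. Proofs are given in the appendices.

## 2 Problem setting

Let $X\sim\pi_{\rm pr}$, and let $Y$ have conditional density $y\mapsto\mathcal L^y(X)$ with respect to a $\sigma$-finite measure $dy$. Throughout, $x\mapsto\mathcal L^y(x)$ is positive and continuously differentiable, and $H$ is finite. The results of [10] involve a metric $\Gamma$. We take $\Gamma=I$, which amounts to the change of variable $x\mapsto\Gamma^{1/2}x$.

For a projector $P$, the optimal reduced posterior is $\pi^{*,y}_{\rm pos}(x)\propto\mathbb E[\mathcal L^y(X)\mid PX=Px]\,\pi_{\rm pr}(x)$, see [28]. For a random vector $T$ and functions $f\ge0$ and $g$ of $X$, write

$$\overline{\rm Ent}(f\mid T)=\mathbb E\Big[f\log\frac f{\mathbb E[f\mid T]}\Big],\qquad\overline{\rm Var}(g\mid T)=\mathbb E\big[(g-\mathbb E[g\mid T])^2\big].$$

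By Jensen's inequality, both quantities can only increase when $T$ is replaced by a function of $T$ and independent noise. The expected error is a conditional mutual information [4]:

$$\mathcal E(P):=\mathbb E\big[D_{\rm KL}(\pi^Y_{\rm pos}\|\pi^{*,Y}_{\rm pos})\big]=\int\overline{\rm Ent}(\mathcal L^y\mid PX)\,dy=I(X;Y\mid PX). \tag{4}$$

For $S\subseteq\{1,\dots,d\}$, we write $x_S=(x_i)_{i\in S}$ and $\mathbb R^S=\operatorname{span}\{e_i:i\in S\}$. For a subspace $U$, the orthogonal projection of $X$ onto $U$ is denoted by $X_U$.

A probability measure $\nu$ satisfies LSI$(c)$ if ${\rm Ent}_\nu(g^2)\le2c\int|\nabla g|^2d\nu$ for all $g\in C^1$. It satisfies the Poincaré inequality PI$(c)$ if ${\rm Var}_\nu(g)\le c\int|\nabla g|^2d\nu$. We use the following standard facts [3, 25].

* **(F1)** LSI$(c)$ is preserved under products. It implies PI$(c)$, and hence ${\rm Cov}(\nu)\preceq cI$. It also implies that $\int e^{a|x|^2}d\nu<\infty$ for $a<1/(2c)$, and that $W_2(g^2\nu,\nu)\le2c\|\nabla g\|_{L^2(\nu)}$ whenever $\int g^2d\nu=1$.
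* **(F2)** If $\nu\propto e^{-U-\psi}$ with $\nabla^2U\succeq\alpha I\succ0$ and $\sup\psi-\inf\psi\le b$, then $\nu$ satisfies LSI$(e^b/\alpha)$.
* **(F3)** A probability measure $\nu\propto e^{-\Phi}$ with $\Phi$ smooth satisfies PI$(c)$ if and only if, for all $f\in C_c^\infty$,

$$\int\big(\|\nabla^2f\|_F^2+\nabla f^\top\nabla^2\Phi\,\nabla f\big)\,d\nu\ge\frac1c\int|\nabla f|^2d\nu .$$

## 3 Dimension reduction via augmented projectors

The *leverage* of coordinate $i$ for an orthogonal projector $P$ is the diagonal entry $P_{ii}$. For $\theta\ge0$, set

$$S_\theta(P)=\{i:\theta P_{ii}>1\}.$$

The leverages sum to the rank, so $\#S_\theta(P)\le\theta\operatorname{rank}P$.

**Assumption 3.1 (Augmented subspace LSI).** There are $\kappa>0$ and $\theta\ge0$ such that, for every orthogonal projector $P$ and every $g\in C^1(\mathbb R^d)$,

$$\overline{\rm Ent}\big(g^2\mid PX,\,X_{S_\theta(P)}\big)\le2\kappa\,\mathbb E|(I-P)\nabla g(X)|^2. \tag{5}$$

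The subspace LSI assumed in [10] gives (5) with $\theta=0$. Increasing $\theta$ weakens the assumption.

The *augmented projector* $\widehat P_r$ is the orthogonal projector onto

$$\operatorname{Im}(P_r)+\mathbb R^{S_{2\theta}(P_r)}.$$

It is data-free, and building it takes no model evaluations beyond those needed for $H$.

Let $J$ be the largest eigenvalue of the prior's own Fisher information matrix, $4\int\nabla\sqrt{\pi_{\rm pr}}\,\nabla\sqrt{\pi_{\rm pr}}^{\top}dx$. We put $J=\infty$ if $\sqrt{\pi_{\rm pr}}\notin H^1(\mathbb R^d)$.

**Theorem 3.2.** *Under Assumption 3.1, for every likelihood and every $0\le r\le d$, we have $\operatorname{rank}\widehat P_r\le(1+2\theta)r$ and*

$$\mathcal E(\widehat P_r)\le\frac12\sum_{i>r}\min\Big\{\kappa\lambda_i,\ (1+2\theta)\log\big(\kappa(J+\lambda_i)\big)\Big\}. \tag{6}$$

*If $J<\infty$, then (3) holds with $K=1+2\theta$ and $C=J^{-1}\max\{(2\kappa J)^{1+2\theta},e^{\kappa J}\}$.*

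*Proof.* See Appendix A. ∎

Under the hypothesis of [10] we can take $\theta=0$, so that $\widehat P_r=P_r$. Then (6) is never larger than (1), and it is logarithmic in the large eigenvalues whenever $J<\infty$. For the standard Gaussian prior, $\kappa=J=1$ and (6) is exactly (2).

**Remark 3.3 (Data-dependent reduction).** Applying (5) to $g=\sqrt{\mathcal L^y}$ for a single $y$ extends the data-dependent bound of [28] to augmented projectors.

## 4 Priors with local interactions

Write $\pi_{\rm pr}\propto e^{-V}$ with $V$ smooth. For $t\ge0$ and $h\in\mathbb R^d$, define the tilted potential

$$V_{t,h}(x)=V(x)+\tfrac t2|x|^2-h\cdot x.$$

### 4.1 From coordinate subspaces to general subspaces

**Assumption 4.1 (Coordinate LSI).** There are $\beta,\kappa_0>0$ and an integer $n\ge1$ with the following properties.

1. For all $x$, we have $-\beta I\preceq\nabla^2V(x)\preceq\beta I$.
2. For all $t\in[0,2\beta]$, all $h$, all $B\subseteq\{1,\dots,d\}$ and all $x_{B^c}$, the measure $e^{-V_{t,h}(x_B,x_{B^c})}dx_B$ is finite, and its normalization satisfies LSI$(\kappa_0)$.
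3. There is a random partition of $\{1,\dots,d\}$ into blocks of size at most $n$ such that the matrix

$$A_{ij}(x)=\mathbb P(i\text{ and }j\text{ lie in different blocks})\,\partial_{ij}V(x)$$

satisfies $A(x)\succeq-\frac1{16\kappa_0}I$ for all $x$.

Condition 3 always holds with $n=d$. The smallest admissible $n$ measures the range of the interactions. Condition 2 follows from a covariance bound: if the same measures have covariance at most $\chi I$ for all $t\in[0,4\beta]$, then Lemma B.1 gives $\kappa_0=e^{2\beta\chi}/\beta$.

Integration by parts shows that the prior's Fisher information matrix equals $\mathbb E\nabla^2V(X)$. Hence $J\le\beta$, and the Cramér–Rao inequality gives $\beta\kappa_0\ge1$.

**Theorem 4.2.** *Assumption 4.1 implies Assumption 3.1 with*

$$\kappa=\beta^{-1}e^{32\beta\kappa_0},\qquad\theta=C_0(\beta\kappa_0)^4n^2,$$

*where $C_0$ is a universal constant. Therefore (3) holds with $K$ and $C$ depending only on $(\beta,\kappa_0,n)$. Moreover, for every orthogonal projector $P$ and every $g\in C^1$,*

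$$\overline{\rm Var}\big(g\mid PX,X_{S_\theta(P)}\big)\le16\kappa_0\,\mathbb E|(I-P)\nabla g(X)|^2. \tag{7}$$

*Proof.* See Appendix B. ∎

The idea is as follows. A block of low-leverage coordinates can be moved without changing $Px$, at the cost of a slight displacement of the other coordinates. The constraint therefore acts on the block almost like a linear tilt. The remaining coordinates are few, and observing them with Gaussian noise makes the potential strongly convex in their directions.

**Example 4.3 (Markov random fields).** Suppose that the coordinates are indexed by a subset of $\mathbb Z^D$, and that $\sum_j|i-j|_1\sup|\partial_{ij}V|\le\beta_1$ for every $i$. Partition the lattice into cubes of side $R=1+\lfloor16\kappa_0\beta_1\rfloor$, with a uniformly random shift. Two sites are separated with probability at most $|i-j|_1/R$. The Schur test gives $\|A(x)\|\le\beta_1/R$, so condition 3 holds with $n=R^D$, whatever the number of sites.

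Condition 2 is then a uniform strong mixing condition. It holds, for instance, if the tilted one-site conditionals satisfy LSI$(\kappa_1)$ and $\max_i\sum_{j\ne i}\sup|\partial_{ij}V|\le\gamma<1/\kappa_1$. In that case [24, Theorem 1] gives $\kappa_0=(1/\kappa_1-\gamma)^{-1}$.

**Example 4.4 (Gaussian likelihood).** Let $Y=G(X)+\zeta$ with $\zeta\sim\mathcal N(0,\Sigma_{\rm obs})$. By [10, Proposition 4.1], replacing $G$ by $\widetilde G$ causes an expected KL error of at most $\frac12\mathbb E|\Sigma_{\rm obs}^{-1/2}(G-\widetilde G)|^2$. Take $\widetilde G=\mathbb E[G\mid\widehat P_rX]$ and apply (7) to each component of $\Sigma_{\rm obs}^{-1/2}G$. The error of this reduced forward model is at most $8\kappa_0\sum_{i>r}\lambda_i$.

### 4.2 Independent components

For product priors, a shorter argument gives better constants.

**Proposition 4.5.** *Let $V(x)=\sum_iV_i(x_i)$ with $|V_i''|\le\beta$. Suppose that $V_i=U_i+\psi_i$, where $U_i''\ge\alpha>0$ and $\sup\psi_i-\inf\psi_i\le b$. Put $\kappa_0=e^b/\alpha$. Then Assumption 4.1 holds with $n=1$, and Assumption 3.1 holds with*

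$$\theta=12\beta\kappa_0,\qquad\kappa=\beta^{-1}e^{4\beta\kappa_0}.$$

*With this $\theta$, inequality (7) holds with $2\kappa_0$ in place of $16\kappa_0$.*

*Proof.* See Appendix B. ∎

## 5 Sharpness

### 5.1 The cost of omitting the added coordinates

Even for the original projector $P_r$, the dependence on $d$ can be replaced by a dependence on $r$. No locality is needed for this.

**Proposition 5.1.** *Suppose that conditions 1 and 2 of Assumption 4.1 hold, the latter only for $B=\{1,\dots,d\}$. Then, for $r\ge1$,*

$$\mathcal E(P_r)\le\frac{e^{24(\beta\kappa_0)^2r}}{2\beta}\sum_{i>r}\lambda_i.$$

*Proof.* See Appendix C. ∎

The exponential factor cannot be avoided by any other projector of comparable rank.

**Proposition 5.2.** *There are universal constants $a_0,c>0$ with the following property. Let $a\ge a_0$, and let the prior have i.i.d. components with law $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$. For all sufficiently large $r$ and all $d\ge a^2r$, there is a Gaussian likelihood with a smooth forward model such that*

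$$\sum_{i>r}\lambda_i\le e^{-r/4},\qquad\text{while}\qquad\mathcal E(P)\ge\frac r2\quad\text{whenever }\operatorname{rank}P\le\frac{c\,a^2}{\log^2a}\,r.$$

*Proof.* See Appendix D. ∎

Fix a large $a$ and take $r=\lfloor d/a^2\rfloor$. Then the best constant in (1) is at least $e^{r/4}$, which is exponential in $d$. Yet (3) holds for this prior, by Proposition 5.3 below. Letting $a$ grow shows that the factor $K$ in (3) must depend on the prior.

### 5.2 The i.i.d. priors that admit a dimension-free bound

**Proposition 5.3.** *Let $p=e^{-V}$ be a smooth probability density on $\mathbb R$ with $|V''|\le\beta$, and consider the priors $p^{\otimes d}$. The following are equivalent.*

1. *There are $K$ and $C$ such that, for every $d$, every $0\le r\le d$ and every likelihood, some projector $P$ of rank at most $Kr$ has $\mathcal E(P)\le C\sum_{i>r}\lambda_i$.*
2. *The tilts $p_h(x)\propto e^{hx}p(x)$, $h\in\mathbb R$, all exist and have uniformly bounded variance.*
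3. *$V$ is the sum of a strongly convex function and a bounded function.*
4. *Bound (3) holds with $K$ and $C$ depending only on $p$.*

*Proof.* See Appendix E. ∎

Every finite mixture of nondegenerate Gaussians qualifies, including the continuous spike-and-slab prior. Indeed, a single component dominates exponentially as $x\to\pm\infty$ or $h\to\pm\infty$. Hence $V''$ and ${\rm Var}(p_h)$ have finite limits and are bounded.

## 6 Conclusion

Adding the high-leverage coordinates to the data-free subspace gives a dimension-free bound of Gaussian form for a large class of non-log-concave priors. Without these coordinates, the constant can be exponential in the rank.

For Gaussian priors the result reduces to (2), which is already optimal as a function of $H$. The constants of Theorem 4.2 are large and have not been optimized. For the mixture of Proposition 5.2, our lower bound on $K$ is polynomial in $a$ and our upper bound is exponential in $a^2$. The true order remains open.

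## Appendix A. Proof of Theorem 3.2

We first record a conditional form of Efroimovich's inequality [12].

**Lemma A.1.** *Suppose that ${\rm Cov}(X)\preceq vI$ and $J<\infty$. Let $U\perp W$ be subspaces, and let $(w_l)$ be an orthonormal basis of $W$. Then*

$$I(X_W;Y\mid X_U)\le\frac12\sum_l\log\big(v(J+w_l^\top Hw_l)\big).$$

*Proof.* For $\phi\in C_c^\infty$, integration by parts and Fubini's theorem give

$$\iint\phi\,\pi_{\rm pr}\nabla\mathcal L^y\,dx\,dy=-\int\nabla(\phi\,\pi_{\rm pr})\,dx=0.$$

Thus $\mathbb E[\nabla\log\mathcal L^Y(X)\mid X]=0$, and the scores of the prior and of the likelihood are uncorrelated.

For a unit vector $w$, the conditional law of $w\cdot X$ given $(X_{w^\perp},Y)$ has score $\partial_w\log(\pi_{\rm pr}\mathcal L^Y)$. Its expected Fisher information is therefore at most $J+w^\top Hw$.

Let $\mathsf h$ denote differential entropy. Stam's inequality [27] states that a density on $\mathbb R$ with Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$. The chain rule, the fact that conditioning reduces entropy, and Jensen's inequality now give

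$$\mathsf h(X_W\mid X_U,Y)\ge\sum_l\mathsf h(w_l\cdot X\mid X_{w_l^\perp},Y)\ge\frac12\sum_l\log\frac{2\pi e}{J+w_l^\top Hw_l}.$$

Subtract this from $\mathsf h(X_W\mid X_U)\le\frac12\dim W\,\log(2\pi ev)$. ∎

The rank bound in the theorem follows from $\#S_{2\theta}(P_r)\le2\theta r$. Fix $j$ with $r\le j\le d$, and set

$$U=\operatorname{Im}\widehat P_r,\qquad U'=U+\operatorname{Im}(P_j-P_r)+\mathbb R^{S_{2\theta}(P_j-P_r)}.$$

Since $S_\theta(P_j)\subseteq S_{2\theta}(P_r)\cup S_{2\theta}(P_j-P_r)$, the space $U'$ contains $\operatorname{Im}P_j+\mathbb R^{S_\theta(P_j)}$. Apply (5) with $P=P_j$ and $g=\sqrt{\mathcal L^y}$, and integrate over $y$. By (4),

$$I(X;Y\mid X_{U'})\le\frac\kappa2\operatorname{trace}\big((I-P_j)H\big)=\frac\kappa2\sum_{i>j}\lambda_i.$$

The choice $j=r$ proves (6) when $J=\infty$.

Now let $J<\infty$. Taking $P=0$ in (5) gives ${\rm Cov}(X)\preceq\kappa I$, so $\kappa J\ge1$ by the Cramér–Rao inequality. The numbers $a_i=\log(\kappa(J+\lambda_i))$ are therefore nonnegative and nonincreasing.

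The space $W=U'\cap U^\perp$ lies in $\operatorname{Ker}P_r$ and has dimension $k\le(1+2\theta)(j-r)$. By Cauchy interlacing, the $l$-th eigenvalue of the compression of $H$ to $W$ is at most $\lambda_{r+l}$. Lemma A.1, applied in an eigenbasis of this compression, gives

$$\mathcal E(\widehat P_r)=I(X_W;Y\mid X_U)+I(X;Y\mid X_{U'})\le\frac12\sum_{i=r+1}^{r+k}a_i+\frac\kappa2\sum_{i>j}\lambda_i. \tag{8}$$

By monotonicity, $\sum_{i=r+1}^{r+k}a_i\le(1+2\theta)\sum_{i=r+1}^ja_i$. The function $\lambda\mapsto\kappa\lambda-(1+2\theta)\log(\kappa(J+\lambda))$ is convex, and it is nonpositive at $0$. Hence the indices $i>r$ with $\kappa\lambda_i>(1+2\theta)a_i$ form a possibly empty segment $r+1,\dots,j$. This choice of $j$ proves (6).

For (3), choose $j\ge r$ so that $r+1,\dots,j$ are the indices $i>r$ with $\lambda_i>J$. The first sum in (8) has at most $2\theta(j-r)$ terms with $i>j$, and each is at most $\log(2\kappa J)$. For $r<i\le j$,

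$$a_i+2\theta\log(2\kappa J)\le\log\big((2\kappa J)^{1+2\theta}\lambda_i/J\big)\le\log(1+C\lambda_i).$$

For $i>j$, convexity gives $e^{\kappa\lambda_i}\le1+(e^{\kappa J}-1)\lambda_i/J\le1+C\lambda_i$. Substituting these bounds into (8) proves (3). The whole argument remains valid when $J$ is replaced by any larger number. ∎

## Appendix B. Proofs of Theorem 4.2 and Proposition 4.5

### B.1 Reduction to a Poincaré inequality

For a measure $\mu$ on a Euclidean affine space, write $\mu_{t,h}\propto e^{-t|x|^2/2+h\cdot x}\mu$, and let $m(\mu)$ denote the mean. The following criterion is due to Chen and Eldan [7]; see also [6]. We include its proof to fix the constant.

**Lemma B.1.** *Let $\mu\propto e^{-\Phi}$ with $\nabla^2\Phi\succeq-\beta I$. If ${\rm Cov}(\mu_{t,h})\preceq\chi I$ for all $t\in[0,2\beta]$ and all $h$, then $\mu$ satisfies LSI$(e^{2\beta\chi}/\beta)$.*

*Proof.* By truncation, it suffices to treat probability measures $\nu=f\mu$ with $f$ bounded above and away from zero. Let $Z_t=tX+W_t$, where $W$ is an independent Brownian motion. If $X\sim\mu$, then the law of $X$ given the path of $Z$ up to time $t$ is $\mu_{t,Z_t}$, and $Z$ has drift $m(\mu_{t,Z_t})$ in its own filtration. The same holds for $\nu$.

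Put $D(t)=\mathbb E_\nu D_{\rm KL}(\nu_{t,Z_t}\|\mu_{t,Z_t})$. The chain rule and Girsanov's formula give

$$D(0)-D(t)=\frac12\int_0^t\mathbb E_\nu\big|m(\nu_{s,Z_s})-m(\mu_{s,Z_s})\big|^2ds.$$

The covariance bound holds for all $h$, so

$$\log\int e^{v\cdot(x-m(\mu_{s,h}))}d\mu_{s,h}\le\chi|v|^2/2.$$

By the variational formula for relative entropy, every $\nu'$ then satisfies $|m(\nu')-m(\mu_{s,h})|^2\le2\chi D_{\rm KL}(\nu'\|\mu_{s,h})$. Hence $D'\ge-\chi D$ almost everywhere, and $D(0)\le e^{2\beta\chi}D(2\beta)$. Finally, (F2) gives $D(2\beta)\le\frac1{2\beta}\int|\nabla\log f|^2d\nu$. ∎

Fix an orthogonal projector $P$. Put $Q=I-P$ and $S=S_\theta(P)$. For a number $T>0$ chosen below, $t\in[0,2\beta]$ and $h,x_0\in\mathbb R^d$, define

$$\Psi(x)=V_{t,h}(x)+\tfrac T2|x_S|^2,\qquad\mu\propto e^{-\Psi}\ \text{ on }x_0+\operatorname{Ker}P. \tag{9}$$

These measures are finite by the first part of Lemma C.1.

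*It suffices to prove that all the measures (9) satisfy PI$(\chi)$, with $\chi=16\kappa_0$ for Theorem 4.2 and $\chi=2\kappa_0$ for Proposition 4.5.*

Indeed, those with $t=0$ then satisfy LSI$(\kappa)$ with $\kappa=e^{2\beta\chi}/\beta$, by Lemma B.1. Let $Z=\sqrt T\,X_S+\xi$, where $\xi$ is an independent standard Gaussian vector. The conditional law of $X$ given $(PX,Z)$ has the form (9) with $t=0$. Therefore

$$\overline{\rm Ent}(g^2\mid PX,X_S)\le\overline{\rm Ent}(g^2\mid PX,Z)\le2\kappa\,\mathbb E|Q\nabla g(X)|^2.$$

The same argument for the variance gives (7).

We prove PI$(\chi)$ through (F3). Let $f\in C_c^\infty(x_0+\operatorname{Ker}P)$. Regard its gradient as a vector $u=Qu\in\mathbb R^d$, and its Hessian as a symmetric $d\times d$ matrix $F=QFQ$. We must show that

$$\int\big(\|F\|_F^2+u^\top\nabla^2\Psi\,u\big)\,d\mu\ge\frac1\chi\int|u|^2d\mu. \tag{10}$$

The method of splitting such a quadratic form along coordinates is due to Helffer [17]; see also [20], and [5] for splittings along general subspaces. Here we split along the projections of the coordinate axes onto $\operatorname{Ker}P$.

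### B.2 Independent components

Assumption 4.1 with $n=1$ follows from (F1) and (F2). Comparing second differences of $U_i$ and $V_i$ at large scales shows that $\alpha\le\beta$.

Take $T=2\beta$. The matrix $\nabla^2\Psi$ is diagonal, and $\partial_{ii}\Psi\ge\beta\ge1/\kappa_0$ for $i\in S$.

Fix $i\notin S$. Put $\ell=P_{ii}\le1/(12\beta\kappa_0)$ and $w=Qe_i/|Qe_i|$. Then $w_i^2=1-\ell$ and $\sum_{j\ne i}w_j^2=\ell$. On a line in direction $w$, the potential is

$$\Phi(s)=\Psi(x+sw)=V_i(x_i+sw_i)+\tfrac t2s^2+R(s),\qquad-\beta\ell\le R''\le3\beta\ell.$$

Up to a perturbation of oscillation at most $b$, this function is $(\alpha-2\beta\ell)$-strongly convex. By (F2), the conditional law on the line has inverse Poincaré constant at least $1/\kappa_0-2\beta\ell$. Moreover, $\Phi''\le\partial_{ii}\Psi+4\beta\ell$.

Since $u_i=\sqrt{1-\ell}\,\partial_wf$, we may apply (F3) on each line and average over the lines. This gives

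$$\int\big((\partial_wu_i)^2+\partial_{ii}\Psi\,u_i^2\big)d\mu\ge\Big(\frac1{\kappa_0}-6\beta\ell\Big)\int u_i^2d\mu\ge\frac1{2\kappa_0}\int u_i^2d\mu.$$

Finally, $(\partial_wu_i)^2\le|Fe_i|^2$ and $\sum_i|Fe_i|^2=\|F\|_F^2$. Summing over all $i$ gives (10) with $\chi=2\kappa_0$. This proves Proposition 4.5. ∎

### B.3 Slightly slanted coordinate planes

We turn to Theorem 4.2. After rescaling $x$, we may assume that $\kappa_0=1$, so that $\beta\ge1$. Set

$$T=18\beta^2,\qquad L=21\beta^2,\qquad\delta=\frac1{160L\sqrt n},\qquad\theta=\frac{2n}{\delta^2}.$$

Then $\|\nabla^2\Psi\|\le3\beta+T\le L$. The number $\theta$ has the stated form, with $C_0=2\cdot3360^2$.

**Lemma B.2.** *Let $B\subseteq S^c$ with $\#B\le n$. Let $z\in\mathbb R^{B^c}$, and let $N:\mathbb R^B\to\mathbb R^{B^c}$ be linear with $\|N\|\le\delta$. The probability measure on $\mathbb R^B$ with potential $\Phi(s)=\Psi(s,z+Ns)$ satisfies PI$(4)$.*

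*Proof.* For $a\in\mathbb R^B$, define

$$\Phi_a(s)=\Psi(s,z+Na)+s\cdot N^\top\nabla_{B^c}\Psi(a,z+Na),\qquad\nu_a\propto e^{-\Phi_a}.$$

Since $B\cap S=\emptyset$, the measure $\nu_a$ is one of those in condition 2 of Assumption 4.1. It therefore satisfies LSI$(1)$.

Put $\eta=3L\delta$, so that $\eta\sqrt n\le1/3$. For all $s,a,a'$,

$$|\nabla\Phi_a(s)-\nabla\Phi_{a'}(s)|\le\big(L\delta+\delta L\sqrt{1+\delta^2}\big)|a-a'|\le\eta|a-a'|. \tag{11}$$

By the transport inequality in (F1),

$$|m(\nu_a)-m(\nu_{a'})|\le W_2(\nu_a,\nu_{a'})\le\eta|a-a'|.$$

So $a\mapsto m(\nu_a)$ is a contraction. Let $a$ be its fixed point, and put $\nu=\nu_a$ and $R=\Phi-\Phi_a$. The gradient $\nabla\Phi(s)$ equals $\nabla\Phi_{a'}(s)$ evaluated at $a'=s$. Hence (11) gives

$$|\nabla R(s)|\le\eta|s-a|.$$

The rest is a perturbation argument in the spirit of Aida and Shigekawa [1]. All norms are taken in $L^2(\nu)$. They are finite by (F1), because $|R(s)-R(a)|\le\eta|s-a|^2/2$.

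Let $\phi$ be a bounded smooth function with bounded gradient. Choose a constant $c$ so that $g=(\phi-c)e^{-R/2}$ has mean zero under $\nu$. Then $\|g\|\le\|\nabla g\|$ by PI$(1)$.

Since $a$ is the mean of $\nu$, we have $\int|s-a|^2d\nu\le n$. The triangle inequality for $W_2$ and (F1) now give

$$\big\|\,|s-a|\,g\,\big\|\le2\|\nabla g\|+\sqrt n\,\|g\|\le3\sqrt n\,\|\nabla g\|.$$

As $e^{-R/2}\nabla\phi=\nabla g+\frac12g\nabla R$, it follows that

$$\|e^{-R/2}\nabla\phi\|\ge\big(1-\tfrac32\eta\sqrt n\big)\|\nabla g\|\ge\tfrac12\|g\|.$$

Thus $\int(\phi-c)^2e^{-\Phi}ds\le4\int|\nabla\phi|^2e^{-\Phi}ds$, which proves the lemma. ∎

### B.4 Assembling the blocks

**One block.** Let $B\subseteq S^c$ with $1\le\#B\le n$. We identify $u_B$ with its extension by zero to $\mathbb R^d$. We claim that

$$\int\big(\|F_{BB}\|_F^2+u_B^\top\nabla^2\Psi\,u_B\big)d\mu\ge\frac3{16}\int|u_B|^2d\mu. \tag{12}$$

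We have $\|P_{BB}\|\le\operatorname{trace}P_{BB}\le n/\theta=\delta^2/2$. So $G=Q_{BB}$ satisfies $I\preceq G^{-1}\preceq(1+\delta^2)I$.

Let $M=Q_{\cdot B}G^{-1}$, where $Q_{\cdot B}$ consists of the columns of $Q$ indexed by $B$. The image of $M$ lies in $\operatorname{Ker}P$, and $Ms=(s,Ns)$ for some matrix $N$. Since $I+N^\top N=M^\top M=G^{-1}$, we have $\|N\|\le\delta$. Lemma B.2 therefore applies to the conditional law of $\mu$ on every translate of $\operatorname{Im}M$.

On such a translate, put $\tilde f(s)=f(x+Ms)$ and $v=M\nabla\tilde f$. Then

$$\nabla\tilde f=G^{-1}u_B,\qquad\nabla^2\tilde f=G^{-1}F_{BB}G^{-1},\qquad\nabla\tilde f^\top\nabla^2\Phi\,\nabla\tilde f=v^\top\nabla^2\Psi\,v.$$

Since $\delta\le1/2$, these identities imply

$$|\nabla\tilde f|\ge|u_B|,\qquad\|F_{BB}\|_F^2\ge(1-4\delta^2)\|\nabla^2\tilde f\|_F^2,$$

and

$$|v-u_B|\le\big(\delta^2+\delta(1+\delta^2)\big)|u_B|\le2\delta|u_B|.$$

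The last bound gives $v^\top\nabla^2\Psi\,v\le u_B^\top\nabla^2\Psi\,u_B+6L\delta|u_B|^2$. Apply (F3) on each translate and average. We obtain

$$\int\|F_{BB}\|_F^2d\mu\ge(1-4\delta^2)\int\Big[\big(\tfrac14-6L\delta\big)|u_B|^2-u_B^\top\nabla^2\Psi\,u_B\Big]d\mu.$$

The bracket is at most $2L|u_B|^2$. The left side of (12) is therefore at least $(\frac14-6L\delta-8L\delta^2)\int|u_B|^2d\mu$. Since $6L\delta+8L\delta^2\le10L\delta\le\frac1{16}$, this proves (12).

**All low-leverage coordinates.** Intersect the blocks of the random partition with $S^c$, sum (12) over them, and average over the partition. Put $w=u_{S^c}$. We have $\sum_B\|F_{BB}\|_F^2\le\|F\|_F^2$. The matrices $\nabla^2\Psi$ and $\nabla^2V$ agree off the diagonal, so condition 3 gives

$$\mathbb E\sum_Bu_B^\top\nabla^2\Psi\,u_B=w^\top\nabla^2\Psi\,w-w^\top Aw\le w^\top\nabla^2\Psi\,w+\tfrac1{16}|w|^2.$$

Consequently,

$$\int\big(\|F\|_F^2+w^\top\nabla^2\Psi\,w\big)d\mu\ge\frac18\int|w|^2d\mu. \tag{13}$$

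**The high-leverage coordinates.** Since $u=w+u_S$,

$$\begin{aligned}
u^\top\nabla^2\Psi\,u&\ge w^\top\nabla^2\Psi\,w-2\beta|w||u_S|+(T-\beta)|u_S|^2\\
&\ge w^\top\nabla^2\Psi\,w-\tfrac1{16}|w|^2+(T-\beta-16\beta^2)|u_S|^2.
\end{aligned}$$

Here $T-\beta-16\beta^2\ge1$. Combining this with (13) gives (10) with $\chi=16$. Undoing the rescaling proves Theorem 4.2. ∎

## Appendix C. Proof of Proposition 5.1

**Lemma C.1.** *Let $X$ have a smooth probability density $e^{-\Psi}$ with $\|\nabla^2\Psi\|\le L$. Let $P$ be an orthogonal projector of rank $r$, and let*

$$p(z)=\int_{\operatorname{Ker}P}e^{-\Psi(z+w)}dw$$

*be the density of $PX$. Then $p\le(L/2\pi)^{r/2}$ everywhere. If in addition ${\rm Cov}(X)\preceq\chi I$, then*

$$p(\mathbb E\,PX)\ge(L/2\pi)^{r/2}e^{-(L\chi-1)r}.$$

*Proof.* Taylor's formula gives $\int_{\operatorname{Im}P}e^{-\Psi(x+v)}dv\ge(2\pi/L)^{r/2}e^{-\Psi(x)}$. Integrating over $x\in z+\operatorname{Ker}P$ proves the upper bound.

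Now let $z=\mathbb E\,PX$ and $Q=I-P$. The Gibbs variational inequality gives

$$-\log p(z)\le\mathbb E\Psi(z+QX)-\mathsf h(QX).$$

Integration by parts gives $\mathbb E[\nabla\Psi(X)\cdot(PX-z)]=r$. A Taylor expansion about $X$ then yields

$$\mathbb E\Psi(z+QX)\le\mathsf h(X)-r+\tfrac12L\chi r.$$

Also $\mathsf h(X)-\mathsf h(QX)\le\mathsf h(PX)\le\frac r2\log(2\pi e\chi)$. Hence

$$-\log p(z)\le\frac r2\Big(\log\frac{2\pi}L+\log(L\chi)+L\chi-1\Big).$$

The inequality $\log(L\chi)\le L\chi-1$ completes the proof. ∎

Let $P=P_r$. Fix $t\in[0,2\beta]$, $h\in\mathbb R^d$ and $z\in\operatorname{Im}P$. In this proof, $X$ has density proportional to $e^{-V_{t,h}}$ and mean $m$, and $p_h$ denotes the density of $PX$.

Adding a vector of $\operatorname{Im}P$ to $h$ does not change the conditional law given $PX=z$. The law of $PX$ has full support and an everywhere finite Laplace transform. We may therefore choose this vector so that $Pm=z$.

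All tilts have covariance at most $\kappa_0I$. Lemma C.1 with $L=3\beta$ gives

$$\mathbb E\big[e^{v\cdot(X-m)}\mid PX=z\big]=\mathbb E\big[e^{v\cdot(X-m)}\big]\frac{p_{h+v}(z)}{p_h(z)}\le\exp\Big(\frac{\kappa_0|v|^2}2+(3\beta\kappa_0-1)r\Big).$$

Take $v=\xi w/\sqrt{2\kappa_0}$, where $|w|=1$ and $\xi\sim\mathcal N(0,1)$, and average over $\xi$. Jensen's inequality then gives

$$\mathbb E\big[(w\cdot(X-m))^2\mid PX=z\big]\le4\kappa_0\big((3\beta\kappa_0-1)r+\log\sqrt2\big)\le12\beta\kappa_0^2r.$$

By Lemma B.1, the prior conditioned on any value of $Px$ satisfies LSI$(\beta^{-1}e^{24(\beta\kappa_0)^2r})$. Apply this inequality to $\sqrt{\mathcal L^y}$, integrate, and use (4). ∎

## Appendix D. Proof of Proposition 5.2

The construction exploits the fact that random linear constraints break the hypercube into separated clusters, as in binary regression [14].

Let $\mathsf b$ be the binary entropy in nats, and put $\delta=625/a^2$. Choose $a_0$ so that $\delta\le1/2$ and $\mathsf b(\delta)\le1/10$. Set $N=\lfloor r/(4\mathsf b(\delta))\rfloor$, so that $2r\le N\le a^2r\le d$.

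The likelihood will depend only on the first $N$ coordinates. These can be written as $a\sigma+\xi$, where $\sigma$ is uniform on $\{\pm1\}^N$ and $\xi\sim\mathcal N(0,I_N)$ is independent of $\sigma$.

Let $\Pi$ be an orthogonal projector of rank $r$ on $\mathbb R^N$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\varphi'|\le2$. For $\tau\in\{\pm1\}^N$ and $x\in\mathbb R^N$, define

$$G_\tau(x)=\sqrt{8N}\;\varphi\Big(\frac{|\Pi(x-a\tau)|}{2\sqrt r}\Big)\,\varphi\Big(\frac{|(I-\Pi)(x-a\tau)|}{12\sqrt N}\Big).$$

The data are $Y_\tau=G_\tau(a\sigma+\xi)+\zeta_\tau$, with independent standard Gaussian noises $\zeta_\tau$.

On the support of $G_\tau$ we have $|x-a\tau|\le25\sqrt N$. For a fixed $x$, any two sign vectors with this property differ in at most $\delta N$ places. There are therefore at most $e^{N\mathsf b(\delta)}\le e^{r/4}$ of them.

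**The eigenvalue tail.** Put $w=x-a\tau$. We have $|(I-\Pi)\nabla G_\tau|^2\le1$, and this gradient vanishes unless

$$12\sqrt N\le|w|\le25\sqrt N\qquad\text{and}\qquad|\Pi w|^2\le16r\le\frac19\,\frac rN|w|^2.$$

For uniformly random $\Pi$, fixed $w\ne0$ and $0<\epsilon<1$, [11, Lemma 2.2] gives

$$\mathbb P\Big(|\Pi w|^2\le\epsilon\frac rN|w|^2\Big)\le(e\epsilon)^{r/2}.$$

For $\epsilon=1/9$ this is at most $e^{-r/2}$. Summing over $\tau$ and integrating over $x$ gives

$$\mathbb E_\Pi\operatorname{trace}\big((I-\Pi)H\big)\le e^{r/4}e^{-r/2}=e^{-r/4}.$$

Fix a projector $\Pi$ that achieves this bound. Ky Fan's principle then gives $\sum_{i>r}\lambda_i\le e^{-r/4}$.

**The error.** With probability tending to one as $r\to\infty$, uniformly in $\Pi$, we have

$$|\Pi\xi|\le2\sqrt r,\qquad|\xi|\le12\sqrt N,\qquad\max_\tau|\zeta_\tau|<\sqrt{2N}.$$

On this event $Y_\sigma>\sqrt{2N}$. The maximizer $\hat\sigma$ of $\tau\mapsto Y_\tau$ thus has $G_{\hat\sigma}(a\sigma+\xi)\ne0$, so it differs from $\sigma$ in at most $\delta N$ places. For large $r$, Fano's inequality gives

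$$I(\sigma;Y)\ge N\big(\log2-\mathsf b(\delta)-o(1)\big)\ge N/2.$$

Let $P$ be any projector of rank $k$. Observing $PX$ is equivalent to observing $k$ orthonormal linear functionals of $X$. These have covariance $(1+a^2)I_k$. Given all $d$ mixture labels, they are Gaussian with covariance $I_k$. Hence $I(\sigma;PX)\le\frac k2\log(1+a^2)$.

Since $Y$ and $\sigma$ are independent given $X$,

$$\mathcal E(P)\ge I(\sigma;Y\mid PX)\ge I(\sigma;Y)-I(\sigma;PX)\ge\frac N2-\frac k2\log(1+a^2).$$

This is at least $N/4\ge r/2$ when $k\le N/(2\log(1+a^2))$. The claim follows because $\mathsf b(\delta)=O(a^{-2}\log a)$. ∎

## Appendix E. Proof of Proposition 5.3

**2 implies 3.** Let $\Lambda(h)=\log\int e^{hx}p(x)\,dx$, and suppose that $\Lambda''\le\chi$. Its Legendre transform $\Lambda^*$ is smooth on $\mathbb R$ and satisfies $(\Lambda^*)''\ge1/\chi$. Each $x\in\mathbb R$ is the mean of some $p_h$, and for this $h$ we have $V(x)-\Lambda^*(x)=-\log p_h(x)$. By Lemma C.1 with $d=r=1$, the oscillation of $V-\Lambda^*$ is at most $\beta\chi-1$.

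**3 implies 4.** This follows from Proposition 4.5 and Theorem 3.2.

**4 implies 1.** Use $\log(1+s)\le s$.

**1 implies 2.** First take $d=1$ and $r=0$. Let $g$ be positive, smooth and bounded, with bounded derivative. Let $Y$ be a Bernoulli variable with parameter $\epsilon g(X)^2$, where $\epsilon$ is small. By (4) and statement 1,

$$\epsilon\,{\rm Ent}_p(g^2)\le I(X;Y)\le4C\epsilon\,\mathbb E\frac{g'(X)^2}{1-\epsilon g(X)^2}.$$

Letting $\epsilon\to0$ shows that $p$ satisfies LSI$(2C)$. Hence every tilt $p_h$ exists and has a finite variance $v_h$.

Now take $r=1$, and fix $h\in\mathbb R$, $\lambda>0$ and $d\ge2$. Let $\mathbf 1$ be the all-ones vector, and put $Q=I-\mathbf 1\mathbf 1^\top/d$. For $T>0$, draw a Bernoulli variable $\omega$ with parameter

$$q(X)=\big(1+e^{T-h\mathbf 1\cdot X}\big)^{-1}.$$

The data are $Y=(\omega,\ \omega\sqrt\lambda\,QX+\zeta)$, where $\zeta\sim\mathcal N(0,I_d)$ is independent. The Fisher information is $q(1-q)h^2\mathbf 1\mathbf 1^\top+q\lambda Q$, so

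$$\sum_{i>1}\lambda_i\le\lambda d\;\mathbb P(\omega=1).$$

Let $\mu_T$ be the law of $X$ given $\omega=1$, and put $Y'=\sqrt\lambda\,QX+\zeta$. A subscript on $I$ indicates the prior used. Every projector satisfies

$$\mathcal E(P)\ge I(X;Y\mid PX,\omega)=\mathbb P(\omega=1)\,I_{\mu_T}(X;Y'\mid PX).$$

Statement 1 therefore provides a projector $P$ of rank at most $K$ such that

$$I_{\mu_T}(X;Y')\le C\lambda d+I_{\mu_T}(PX;Y').$$

As $T\to\infty$, monotone convergence shows that $\mu_T\to p_h^{\otimes d}$ in total variation, with convergence of second moments. For large $T$, its covariance is thus at most $2v_hI$. The Hessian of its potential has norm at most $\beta+h^2d$, so its Fisher information is at most $(\beta+h^2d)I$. Lemma A.1 with $U=\{0\}$ gives, uniformly in $P$,

$$I_{\mu_T}(PX;Y')\le\frac K2\log\big(2v_h(\beta+h^2d+\lambda)\big).$$

By lower semicontinuity of mutual information, $I_{p_h^{\otimes d}}(X;Y')\le C\lambda d+O(\log d)$.

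Under the prior $p_h^{\otimes d}$, observe in addition $\sqrt{\lambda/d}\,\mathbf 1\cdot X$ with independent standard Gaussian noise. This adds at most $\frac12\log(1+\lambda v_h)$ to the mutual information. The combined observation is equivalent to $\sqrt\lambda\,X+\zeta$. Its mutual information with $X$ is $d\,I_h(\lambda)$, where

$$I_h(\lambda)=I(X_1;\sqrt\lambda\,X_1+\zeta_1),\qquad X_1\sim p_h.$$

Dividing by $d$ and letting $d\to\infty$ gives $I_h(\lambda)\le C\lambda$. Finally, $I_h(\lambda)/\lambda\to v_h/2$ as $\lambda\to0$, by [16, Lemma 1]. Hence $v_h\le2C$ for every $h$. ∎
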